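\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\def\bbeta{\boldsymbol{\beta}}
\def\btheta{\boldsymbol{\theta}}
\def\beps{\boldsymbol{\varepsilon}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\bS{\mathbf{S}}
\def\bZ{\mathbf{Z}}
\def\bP{\mathbf{P}}
\def\bI{\mathbf{I}}
\def\bM{\mathbf{M}}
\def\bU{\mathbf{U}}
\def\bu{\mathbf{u}}
\def\bg{\mathbf{g}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\Pow{\mathrm{Pow}}
\def\tr{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sequential ensembles for testing a global null:\\
boosting matches every test with twice the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
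A global test for large-scale applications needs valid p-values far in the tail,
fast computation, and high power against the class of alternatives of interest.
We show that a sequential ensemble provides all three in the Gaussian score model,
in every dimension and under every correlation structure. The class of alternatives
is described by independent effects, which covers effects of one sign, effects of
mixed signs, sparse effects and auxiliary information on effect sizes. The proposed
test chooses Burden tests one at a time, in the manner of boosting. It reports a
normal p-value that is valid at every level and under any rule for stopping. As the
level $\alpha$ tends to zero, and under a fourth moment condition, it is as powerful
as any test that uses a fixed fraction $\rho<1/2$ of the sample, up to a vanishing
error at all but a vanishing proportion of the alternatives. This holds uniformly
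in the dimension and the correlation, and the competing test may use unlimited
computation. Polynomially many base tests always suffice. For normal or half-normal
effects, $6\log(1/\alpha)$ suffice whatever the dimension. The fraction $1/2$ is the
best possible among penalized maxima of Burden statistics with normal p-values.
\end{abstract}

\noindent\textbf{Keywords:} Bahadur efficiency; Boosting; Burden test;
Gaussian isoperimetry; Power envelope.

\section{Introduction}

\subsection{Global testing against a class of alternatives}

No test of $H_0:\bbeta=0$ is most powerful against every $\bbeta\in\mathbb{R}^p$.
One therefore aims at a class of plausible alternatives. In sequencing studies, for
example, the effects of the variants in a set may share a sign, may be sparse, or
may have sizes related to allele frequency. If the class is described by a
distribution for $\bbeta$, the Neyman--Pearson lemma gives the test with the largest
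average power. Its statistic is a $p$-dimensional integral, which for sparse effects
is a sum over exponentially many supports. It is of little direct use when millions
of sets must be tested at a level near $10^{-8}$.

\citet{LLL} asked for a general way to build tests that are powerful against a given
class, scalable, and theoretically justified. They proposed an analogue of random
forests: draw many base tests independently of the data and merge them by the Cauchy
combination of \citet{LX}. Their theory keeps $p$ fixed and lets $\alpha\to0$. The
type I error is controlled in this limit for a fixed number $B$ of base tests. Their
bounds on the $B$ that gives Bahadur efficiency are exponential in $p$ for the
ensemble Burden test, and of order $p^m$ for $m$ sparse signals.

For fixed $p$, however, the ordinary chi-squared test is already Bahadur optimal at
every alternative. To see the value of aiming at a class, the comparison must be
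uniform in $p$. This leads to the question studied here. Is there a computable test
that is nearly as efficient as the best test for the class, in all dimensions and
under all correlations?

\subsection{Motivation from boosting}

Random forests draw their base learners independently. Boosting chooses each one to
correct what its predecessors left unexplained. \citet{LLL} close their paper by
suggesting sequential ensembles as a topic for research. The obstacle is validity,
because a base test chosen after looking at the data loses its null distribution.

We charge each base test a penalty. The penalties make the maximum over all base
tests that could be chosen no more variable in its upper tail than one standard
normal variable. The search among them is then free of further cost.

\subsection{The main results}

Let the effects $\beta_j$ be independent, with distributions that may differ across
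$j$. The resulting boosted test has the following properties.
\begin{enumerate}
\item Its normal p-value is valid at every level and for every number of base tests,
including a number chosen from the data (Theorem~\ref{thm:size}).
\item As $\alpha\to0$, it matches the power of every test whose sample size is
smaller by a factor greater than two. No condition is placed on the dimension or the
correlation (Theorem~\ref{thm:power}).
\item It needs polynomially many base tests in general. For the class of
alternatives that underlies the ensemble Burden test, it needs at most
$\lceil6\log(1/\alpha)\rceil$ (Theorem~\ref{thm:rounds}).
\item No other choice of weights and penalties with normal p-values improves the
factor two (Theorem~\ref{thm:sharp}).
\end{enumerate}
Thus, against independent effects, the price of computability in global testing is
asymptotically at most a doubling of the sample, however the variables are
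correlated.

\subsection{Related work}

The closest work is \citet{LLL}. Among quadratic tests, SKAT \citep{Wu} and the test
of \citet{Goeman} are locally optimal, and MORST \citep{MORST} is designed for
robustness to the signal strength. For sparse signals, optimal tests are known under
independence \citep{DJ}, under decaying correlations \citep{HJ}, and for weakly
correlated or random designs \citep{ACP,ITV}. Minimax rates are known for
equicorrelated and for heteroscedastic noise \citep{KG,CMS}. These results concern a
particular class, a particular correlation structure, or a comparison within a
particular family of tests. We know of no earlier efficiency bound relative to all
tests that holds for a computable test over all designs and over general independent
effects.

On the side of validity, \citet{Ota} studies the Cauchy approximation when the number
of combined tests grows, and \citet{JKW} bound the size of maximum and hybrid tests
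under general correlation. \citet{GJN} obtain near-optimal tests by convex
optimization for convex hypotheses and finite unions of them. A sparse class is a
union of exponentially many convex pieces. Split likelihood ratio tests also trade
efficiency for finite-sample validity \citep{Dunn}. Our test does not split the
data, and the smaller sample appears only in its analysis.

The result contrasts with the computational barriers for prediction in sparse
regression with correlated designs \citep{ZWJ}, and for detection when the null is
rescaled to have the same variance as the alternative \citep{FP}.

Several ingredients are borrowed. The algorithm is the cutting-plane method of
\citet{Kelley}, whose counterpart in learning is totally corrective boosting
\citep{WLR}. Replacing a likelihood ratio by a product over variables is familiar
from mean-field approximation \citep{CS}, although we use the product as an upper
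bound. Absorbing a shift into added Gaussian noise is the idea behind the Harnack
inequality of \citet{Wang} and its transport consequences \citep{BGL}.

\subsection{Outline}

Section~\ref{sec:test} defines the test and gives its size, power and cost.
Section~\ref{sec:sharp} shows that the factor two is sharp. Section~\ref{sec:adapt}
treats effect distributions with unknown parameters, and Section~\ref{sec:disc}
discusses limitations. The Supplementary Materials contain the proofs.

\section{The Boosted test}\label{sec:test}

\subsection{The model}\label{sec:model}

Following \citet{LLL}, we observe score statistics
\begin{equation}\label{eq:model}
 \bS\sim N_p(\sqrt n\,\bSigma\bbeta,\bSigma),
\end{equation}
where $n$ is the sample size. The matrix $\bSigma$ is known and positive
semidefinite, with positive diagonal. Let $\mathbf R$ be its correlation matrix and
$\mathcal H$ its column space. Using the Moore--Penrose inverse, put
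\[
 \bZ=(\bSigma^{1/2})^{+}\bS=\btheta+\beps,\qquad \btheta=\sqrt n\,\bSigma^{1/2}\bbeta ,
\]
where $\beps$ is standard normal on $\mathcal H$. A Burden statistic is a linear
statistic $\bw^T\bS$, with weights of any sign. It equals $\bg^T\bZ$ for
$\bg=\bSigma^{1/2}\bw$, and its variance is $\|\bg\|^2$. We write $\bar\Phi=1-\Phi$,
$z_\alpha=\bar\Phi^{-1}(\alpha)$ and $L=\log(1/\alpha)$. We take $\alpha\le1/2$, so
that $0\le z_\alpha\le\sqrt{2L}$.

A class of alternatives is a distribution $\Pi$ under which $\beta_1,\dots,\beta_p$
are independent. Define unit vectors and centered effects on the scale of $z$-scores by
\[
 \bx_j=\bSigma^{1/2}\mathbf e_j/\sqrt{\Sigma_{jj}},\qquad
 \zeta_j=\sqrt{n\Sigma_{jj}}\,(\beta_j-E\beta_j),\qquad v_j=E\zeta_j^2<\infty .
\]
Then $\btheta=\bar\btheta+\sum_j\zeta_j\bx_j$, where $\bar\btheta=E\btheta$. We assume
that, for some $\kappa,A\ge0$,
\begin{equation}\label{eq:moment}
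 E\zeta_j^4\le\kappa v_j^2+A^2v_j,\qquad j=1,\dots,p .
\end{equation}
Each of the four scenarios of \citet{LLL} has such a description. Below, $\xi_j$ and
$\xi_j'$ are independent standard normal variables.
\begin{itemize}
\item \emph{Same sign.} Take $\beta_j=a_j|\xi_j|$. The direction of $\bbeta$ then has
the law of the random weights in the ensemble Burden test. Here $\kappa=4$ and $A=0$.
\item \emph{Different signs.} Take $\beta_j=a_j\xi_j$ or $\beta_j=a_j|\xi_j|\xi_j'$.
Here $\kappa=9$ and $A=0$.
\item \emph{Auxiliary information.} The scales $a_j\ge0$ above are arbitrary.
\item \emph{Sparse signals.} Let each $\beta_j$ be zero with any probability, and let
$\sqrt{n\Sigma_{jj}}\,|\beta_j|\le A/2$. Then $|\zeta_j|\le A$ and $\kappa=0$.
\end{itemize}

\subsection{Parallel ensembles and their limitation}

A small ensemble of Burden tests cannot be efficient if its weights ignore the data.
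Let $\bSigma=\bI$, $p\ge L$ and $\sqrt n\beta_j\sim N(0,v)$. Any $B$ such statistics
span at most $B$ dimensions. The Kullback--Leibler divergence of their law from its
null version is at most $B\{v-\log(1+v)\}/2\le Bv^2/4$. Average power $1/2$ at level
$\alpha$ requires a divergence of at least $L/2-\log2$, so $v$ must be at least of
order $\sqrt{L/B}$. The chi-squared test needs only $v$ of order $\sqrt{L/p}$. The
efficiency is therefore $O(\sqrt{B/p})$ for every rule of combination.

\subsection{The proposed test}\label{sec:construction}

The test has two tuning parameters, a fraction $\rho\in(0,1)$ and an integer $k\ge1$.

\textit{The loss function.} We first set aside a few dominant directions. Let $\bP_0$
be the projection of $\mathcal H$ onto $\bar\btheta^\perp$. Let
$s_1\ge s_2\ge\cdots$ be the eigenvalues of
\[
 \bGamma=\sum_jv_j\bP_0\bx_j\bx_j^T\bP_0
\]
on $\bar\btheta^\perp$. Let $\mathcal V$ be the span of $\bar\btheta$ and $k$ leading
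eigenvectors of $\bGamma$, with $\mathcal V=\mathcal H$ if there are fewer than $k$.
Its dimension is $d\le k+1$. Let $\bP$ be the projection onto $\mathcal V^\perp$, and set
\[
 \by_j=\bP\bx_j,\qquad
 \sigma^2=\sum_{i>k}s_i^2=\Big\|\sum_jv_j\by_j\by_j^T\Big\|_F^2,\qquad
 \rho_*=\min(\rho,k/\sigma),
\]
with $\rho_*=\rho$ if $\sigma=0$. For $\bu\in\mathcal H$, define
\begin{equation}\label{eq:F}
 F(\bu)=\frac{\|\bu-\bP\bu\|^2-d}{2}
 +\sum_{j=1}^p\log E\exp\Big(\rho_*\zeta_j\by_j^T\bu
 -\tfrac12\rho_*^2\zeta_j^2\|\by_j\|^2\Big).
\end{equation}
The first term is a centered chi-squared statistic for the dominant directions. The
sum adds up single-variable log likelihood ratios, for effects shrunk by $\rho_*$, as
if the variables were uncorrelated. Each expectation is one-dimensional. The function
$F$ is smooth and convex, and Jensen's inequality gives $EF(\beps)\le0$.

\textit{Construction of base tests.} Start from the residual $\bu_1=\bZ$. In round
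$b=1,2,\dots$, stop if $F(\bu_b)\le0$. Otherwise set
\[
 \bg_b=\nabla F(\bu_b),\qquad c_b=\bg_b^T\bu_b-F(\bu_b).
\]
The $b$-th base test is the Burden test with weights
$\bw_b=(\bSigma^{1/2})^+\bg_b$, and $c_b$ is its penalty. The new residual
$\bu_{b+1}$ is the point nearest to $\bZ$ in the polyhedron
\[
 \mathcal K_b=\{\bu\in\mathcal H:\ \bg_i^T\bu\le c_i,\ i=1,\dots,b\}.
\]

\textit{Combination of base tests.} After $B$ rounds the statistic is
$T_B=\|\bZ-\bu_{B+1}\|$. We put $T_0=0$, and $T_B$ keeps its last value once the
algorithm has stopped. By duality, $T_B$ is the largest penalized $z$-score among the
nonnegative combinations of the base tests:
\begin{equation}\label{eq:T}
 T_B=\sup_{\lambda_b\ge0}
 \frac{\big\{\sum_b\lambda_b(\bw_b^T\bS-c_b)\big\}_+}
 {\big\{(\sum_b\lambda_b\bw_b)^T\bSigma(\sum_b\lambda_b\bw_b)\big\}^{1/2}},
\end{equation}
with $0/0=0$. The boosted test rejects when $T_B>z_\alpha$. Its p-value is
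$\bar\Phi(T_B)$ if $T_B>0$, and one otherwise.

\subsection{Type I error and power}

We begin with the type I error.

\begin{theorem}\label{thm:size}
For every $p,\bSigma,\Pi,\rho$ and $k$, under $H_0$,
\[
 P\Big(\sup_{B\ge1}T_B>t\Big)\le\bar\Phi(t)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

No limit is taken in Theorem~\ref{thm:size}. Because of the supremum, one may watch
the path of p-values and stop at any time.

For power, the algorithm must run long enough. Call a run \emph{complete} if either
$T_B>z_\alpha$, or there is a point $\bu\in\mathcal H$ with
\begin{equation}\label{eq:complete}
 F(\bu)\le k\qquad\text{and}\qquad\|\bu-\bZ\|\le z_\alpha+2 .
\end{equation}
Section~\ref{sec:B} bounds the number of rounds this takes. Write
$\Pow_{\rm boost}(\bbeta)$ for the power of the boosted test at sample size $n$.

\begin{theorem}\label{thm:power}
Assume \eqref{eq:moment}, and let $B$ be such that the run is always complete.

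(i) Let $\alpha'\in(0,1)$, $L'=\log(1/\alpha')$ and
\[
 \Delta=L'-\frac{\rho\,(z_\alpha+2)^2}{2(1-\rho)} .
\]
Suppose that $8L'^{2/3}\le k\le\Delta/8$. Then every test $\phi$ of level $\alpha'$
in model \eqref{eq:model} with sample size $\rho n$ satisfies
\begin{equation}\label{eq:main}
 E_{\bbeta\sim\Pi}\big\{\Pow_\phi(\bbeta)-\Pow_{\rm boost}(\bbeta)\big\}_+
 \le\frac{9k^2}{\Delta^2}+\frac{18+4\kappa}{k}+\frac{4A^2}{k^{3/2}} .
\end{equation}

(ii) Fix $\rho<1/2$ and let $\alpha'=\alpha\to0$. Let $p,\bSigma,n$ and $\Pi$ vary in
any way such that $\kappa$ is bounded and $A^2=o(L^{3/2})$. With
$k=\lceil\max(8L^{2/3},A^{2/3}L^{1/2})\rceil$, the left side of \eqref{eq:main} tends
to zero uniformly in $\phi$. It is $O(L^{-2/3})$ when $A=0$.
\end{theorem}

The competitor $\phi$ may be the Neyman--Pearson test for $\Pi$. Hence the boosted
test has efficiency at least $1/2$ relative to the best test, in Bahadur's limit and
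uniformly in $p$ and $\bSigma$. The positive part in \eqref{eq:main} makes this
stronger than a comparison of average powers. For any fixed $\eta>0$, the
alternatives at which $\phi$ wins by more than $\eta$ have vanishing probability
under $\Pi$.

The condition on $A$ is void in the first three scenarios of
Section~\ref{sec:model}. In the sparse scenario, the range of interest is
$A^2=O\{\log(p/\alpha)\}$, since a larger effect standing alone is found by a
Bonferroni scan. That range is covered whenever $\log p=o(L^{3/2})$.

\begin{remark}
(i) For fixed $p$, nothing is lost. Once $k\ge p$, we have
$F(\bu)=(\|\bu\|^2-d)/2$, and a complete run rejects whenever
$\|\bZ\|>z_\alpha+2+\sqrt{d+2k}=\{1+o(1)\}z_\alpha$. The test then has Bahadur
efficiency one relative to the oracle Burden test, at every $\bbeta$ with
$\bSigma\bbeta\neq0$.
(ii) Part (i) of the theorem also covers other ratios of sample sizes. It permits $L$
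up to about $(1/\rho-1)L'$. Thus, if some test reaches level $\alpha'$ with $n_0$
observations, the boosted test reaches about level $(\alpha')^{n/n_0-1}$ with $n>n_0$.
\end{remark}

\subsection{The number of base tests $B$}\label{sec:B}

\begin{theorem}\label{thm:rounds}
A run of $B\ge1$ rounds is complete in each of the following cases.

(i) Each $\beta_j$ is normal or half-normal, with any scale, $\rho\le1/2$, and
$B\ge6L$.

(ii) $|\zeta_j|\le A$ for all $j$, and
$B\ge4L\max\{1,A^2\lambda_{\max}(\mathbf R)/k\}$.

(iii) The laws of the $\beta_j$ are arbitrary, and $B\ge2LG^2/k^2$, where
$G=(2p+1)(\|\bZ\|+z_\alpha)+\sum_j\sqrt{v_j}$.
\end{theorem}

Case (i) contains the same-sign scenario, with or without auxiliary information. Its
bound involves neither $p$ nor $\bSigma$. Case (ii) contains the sparse scenario.
Since $\lambda_{\max}(\mathbf R)\le p$, that bound is at most linear in $p$, however
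many signals there are.

The matrix decompositions are done once. Each round then requires $O(p)$
one-dimensional integrals, $O(p^2)$ arithmetic operations, and a convex quadratic
program with at most $B$ constraints. Given those integrals, the total cost is
polynomial in $p$, $L$, $\|\bZ\|$ and $\max_jv_j$.

\subsection{Why ignoring the correlation in the loss is harmless}

The exact likelihood ratio fails to factor over variables only because of the cross
terms in $\|\btheta\|^2$. Outside $\mathcal V$, these terms add up to a centered
variable with standard deviation at most $\sqrt2\,\sigma$. If $\sigma$ is much smaller
than $L$, they are negligible. If not, a quadratic test already detects the signal at
a smaller sample size, and the cap $\rho_*$ moves the comparison to that sample size.

Consequently $F$ is, up to $o(L)$, an upper bound on a truncated log likelihood ratio
at every point of $\mathcal H$. When the boosted test accepts, the data lie within
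distance about $z_\alpha$ of a point where this likelihood ratio is small. Discarding
half of the sample amounts to adding as much noise as is already present. A shift of
length $z_\alpha$ in that noise accounts for a log likelihood ratio of about
$z_\alpha^2/2\approx L$. With less than half of the sample, the shift accounts for
less than the evidence $L$ that a competitor needs.

\section{Sharpness of the factor two}\label{sec:sharp}

One might hope to do better with another loss or another search. Consider any
penalized maximum of Burden statistics,
\begin{equation}\label{eq:class}
 T=\sup_{\bw\in\mathcal W}\frac{\bw^T\bS-c(\bw)}{\sqrt{\bw^T\bSigma\bw}},
 \qquad\text{with}\quad P_{H_0}(T>t)\le\bar\Phi(t)\ \text{ for all }t\ge0 .
\end{equation}
The set $\mathcal W$ and the penalty $c$ may depend on $\bSigma,\Pi,n$ and $\alpha$,
and need not be computable. The proof of Theorem~\ref{thm:size} shows that every
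$T_B$ is bounded by the positive part of a statistic of this form.

\begin{theorem}\label{thm:sharp}
For each $\rho\in(1/2,1)$ there is a sequence of problems with $\bSigma=\bI$,
independent effects, $\alpha\to0$, $\kappa=0$ and $A^2=o(L^{3/2})$, for which the
following holds. Some test of level $\alpha$ with sample size $\rho n$ has average
power tending to one. For all statistics satisfying \eqref{eq:class}, the test
$T>z_\alpha$ with sample size $n$ has average power tending to zero.
\end{theorem}

Together, Theorems~\ref{thm:power} and~\ref{thm:sharp} show that the best uniform
efficiency in the class \eqref{eq:class} is exactly $1/2$, and that boosting attains it.

\section{Extensions with unknown effect distributions}\label{sec:adapt}

In practice the overall scale, the common sign and the sparsity are unknown. Take
working distributions $\Pi_1,\dots,\Pi_M$, each with independent effects and
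satisfying \eqref{eq:moment} with common $\kappa$ and $A$. Run the boosted test for
each to completion at level $\alpha/M$, and reject if any of them does. This test has
level $\alpha$.

\begin{corollary}\label{cor:adapt}
Consider the limit in Theorem~\ref{thm:power}(ii), with $\log M=o(L)$. Suppose that,
for some $m$ and some $t\ge1$, the true $\bbeta$ can be coupled with
$\bbeta^\circ\sim\Pi_m$ so that
\[
 E\min\big\{1,\|\sqrt n\,\bSigma^{1/2}(\bbeta-t\bbeta^\circ)\|\big\}\to0 .
\]
Then the power $\Pow$ of the combined test satisfies
$E\{\Pow_\phi(\bbeta)-\Pow(\bbeta)\}_+\to0$, uniformly over tests $\phi$ of level
$\alpha$ with sample size $\rho n/t$.
\end{corollary}

An unknown common sign doubles $M$. An unknown scale in $[\tau_0,\tau_1]$ is handled
by a geometric grid with ratio $r>1$. The grid has at most
$1+\log(\tau_1/\tau_0)/\log r$ points, whatever the dimension, and gives efficiency
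$\rho/r$.

For sparse signals, let $\sqrt{n\Sigma_{jj}}\beta_j$ equal $\mu$, $-\mu$ or $0$, with
probabilities $\omega_+$, $\omega_-$ and $1-\omega_+-\omega_-$. Suppose that
$\omega_\pm$ and $\mu\in[0,A/2]$ are unknown, and round each down to a multiple of
$1/(pL)$. Under the natural coupling, the signed supports differ with probability at
most $2/L$. When they agree, the two values of $\btheta$ are within $1/L$ of each
other. Hence $M\le(1+pL)^2(1+ApL)$ working distributions suffice, and
Corollary~\ref{cor:adapt} applies with $t=1$ when $\log p=o(L)$.

\section{Discussion}\label{sec:disc}

A sequential ensemble of Burden tests gives one construction for all the scenarios
considered by \citet{LLL}. Its size guarantee needs no limit, and its efficiency
guarantee is relative to all tests and free of the dimension and the correlation.

The results have limits. They assume the Gaussian model \eqref{eq:model} with known
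$\bSigma$. The power guarantee concerns most alternatives in a class, and is not a
minimax statement. The constants in Theorem~\ref{thm:power} are too large to be
informative at $\alpha=10^{-8}$, so that theorem should be read asymptotically. We
have not studied the test numerically. Theorems~\ref{thm:size} and~\ref{thm:rounds}
apply as stated at practical levels.

Theorem~\ref{thm:sharp} concerns normal calibration only. Calibrating $T_B$ by its
exact null distribution can only add power. The largest uniform efficiency attainable
by an arbitrary polynomial-time test lies between $1/2$ and $1$, and we do not
determine it.

\appendix
\section*{Supplementary Materials}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\setcounter{subsection}{0}

We use four published results. In (F1)--(F3), $\beps$ is a standard normal vector.
\begin{itemize}
\item[(F1)] If $\mathcal C$ is closed and $P(\beps\in\mathcal C)\ge1/2$, then
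$P\{\mathrm{dist}(\beps,\mathcal C)>t\}\le\bar\Phi(t)$ for $t\ge0$ \citep{Borell,ST}.
\item[(F2)] If $f$ is convex and $f(\beps)$ is integrable, then
$P\{f(\beps)\le Ef(\beps)\}\ge1/2$ \citep{Kwapien}.
\item[(F3)] If $\bM\neq0$ is positive semidefinite and $x>0$, then
$P\{\beps^T\bM\beps-\tr\bM\ge2\|\bM\|_F\sqrt x+2\lambda_{\max}(\bM)x\}\le e^{-x}$
\citep[Lemma 1]{LM}.
\item[(F4)] A density on an interval that is proportional to
$\exp\{-x^2/(2\tau^2)-h(x)\}$, with $h$ convex, has variance at most $\tau^2$
\citep{BL}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:size}}

The $j$-th term of the sum in \eqref{eq:F} is a log-Laplace transform in $\bu$, so it
is convex. It is at most $\|\bu\|^2/2$, and at least $-v_j/2$ by Jensen's inequality.
Its exponential has mean one at $\bu=\beps$, so the term has mean at most zero. The
first term of $F$ is convex with mean zero. Hence $EF(\beps)\le0$. By (F2), the closed
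convex set $\mathcal C=\{F\le0\}$ has null probability at least $1/2$.

By convexity, $\bg_b^T\bu-c_b\le F(\bu)$ for all $\bu$. Thus
$\mathcal C\subset\mathcal K_b$ for every $b$, whatever the data. In particular the
algorithm is well defined, and $\bg_b\ne0$ whenever $F(\bu_b)>0$. Finally,
\[
 T_B=\mathrm{dist}(\bZ,\mathcal K_B)\le\mathrm{dist}(\bZ,\mathcal C)
\]
for all $B$, and (F1) gives the result. The right side is the positive part of the
supremum of the signed distances to the half-spaces containing $\mathcal C$, which is
a statistic of the form \eqref{eq:class}. \qed

\subsection{Two lemmas}

Both lemmas assume the hypotheses of Theorem~\ref{thm:power}(i). These give
$L'\ge\Delta\ge8k\ge8$, and therefore
\begin{equation}\label{eq:k}
 k\ge8,\qquad k\ge8\sqrt{L'},\qquad k^{3/2}\ge8L' .
\end{equation}
To cover Corollary~\ref{cor:adapt}, we let the true effect be $t\bbeta$, where
$\bbeta\sim\Pi$ and $t\ge1$ is fixed. The test is still built from $\Pi$, and it
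observes $\bZ=t\btheta+\beps$. Powers are written as functions of $\bbeta$.

\begin{lemma}\label{lem:compare}
Let $\varrho=\rho_*/t$. Every test $\phi$ of level $\alpha'$ based on
$\bZ_\varrho=\sqrt\varrho\,t\btheta+\beps$ satisfies
\[
 E\{\Pow_\phi(\bbeta)-\Pow_{\rm boost}(\bbeta)\}_+\le9k^2/\Delta^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the cross terms.} Since $\bP\bar\btheta=0$, we have
$\bP\btheta=\sum_j\zeta_j\by_j$, and
\[
 \|\bP\btheta\|^2=\sum_j\zeta_j^2\|\by_j\|^2+Q,\qquad
 Q=\sum_{i\ne j}\zeta_i\zeta_j\by_i^T\by_j .
\]
By independence, $EQ=0$ and
$EQ^2=2\sum_{i\neq j}v_iv_j(\by_i^T\by_j)^2\le2\sigma^2$. As $\rho_*\sigma\le k$ and
$\rho_*<1$, Chebyshev's inequality gives
\begin{equation}\label{eq:Q}
 P(\rho_*^2Q<-\Delta/2)\le8k^2/\Delta^2 .
\end{equation}
Define the set of alternatives
\[
 \mathcal E=\{\bbeta:\ \rho_*^2Q\ge-\Delta/2,\ \
 \Pow_\phi(\bbeta)>\Pow_{\rm boost}(\bbeta)\}.
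\]

\emph{Step 2: reduction to a likelihood ratio.} Put
\[
 \Lambda(\bz)=E\big[1_{\mathcal E}\exp\big(\sqrt\varrho\,t\btheta^T\bz
 -\varrho t^2\|\btheta\|^2/2\big)\big],\qquad
 \mathcal R=\{\bz:\Lambda(\bz)\ge e^{L'-\Delta/4}\}.
\]
Since $E\phi(\beps)\le e^{-L'}$,
\begin{align}
 E\{1_{\mathcal E}\Pow_\phi(\bbeta)\}=E\{\phi(\beps)\Lambda(\beps)\}
 &\le E\{1_{\mathcal R}(\beps)\Lambda(\beps)\}+e^{-\Delta/4}\notag\\
 &=E\{1_{\mathcal E}P_{\bbeta}(\bZ_\varrho\in\mathcal R)\}+e^{-\Delta/4}.\label{eq:NP}
\end{align}

\emph{Step 3: the loss bounds the smoothed likelihood ratio.} Let $\beps'$ be an
independent copy of $\beps$, and fix $\bu\in\mathcal H$. Integrating over $\beps'$ and
using $\varrho t=\rho_*$,
\[
 E\Lambda\big(\sqrt\varrho\,\bu+\sqrt{1-\varrho}\,\beps'\big)
 =E\big[1_{\mathcal E}\exp\big(\rho_*\btheta^T\bu-\rho_*^2\|\btheta\|^2/2\big)\big].
\]
The component of $\btheta$ in $\mathcal V$ contributes at most $\|\bu-\bP\bu\|^2/2$ to
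the exponent. On $\mathcal E$, the component in $\mathcal V^\perp$ contributes at most
\[
 \sum_j\big(\rho_*\zeta_j\by_j^T\bu-\rho_*^2\zeta_j^2\|\by_j\|^2/2\big)+\Delta/4 .
\]
Insert these bounds, drop the indicator, and use the independence of the $\zeta_j$.
This gives
\begin{equation}\label{eq:key}
 E\Lambda\big(\sqrt\varrho\,\bu+\sqrt{1-\varrho}\,\beps'\big)
 \le\exp\{F(\bu)+d/2+\Delta/4\}\qquad\text{for every }\bu\in\mathcal H .
\end{equation}

\emph{Step 4: absorbing the shift.} Let $\bz$ be a value of $\bZ$ at which the boosted
test accepts, and take $\bu$ as in \eqref{eq:complete}. Put
\[
 \ell_0=L'-\Delta=\frac{\rho(z_\alpha+2)^2}{2(1-\rho)},\qquad \ell_1=\ell_0+\Delta/4 .
\]
We have $F(\bu)+d/2\le2k\le\Delta/4$. By \eqref{eq:key} and Markov's inequality, the set
\[
 \mathcal D=\{\mathbf v:\sqrt\varrho\,\bu+\sqrt{1-\varrho}\,\mathbf v\in\mathcal R\}
\]
satisfies $P(\beps'\in\mathcal D)\le e^{3\Delta/4-L'}=e^{-\ell_1}$.

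Let $\boldsymbol\delta=\{\varrho/(1-\varrho)\}^{1/2}(\bz-\bu)$. Since $\varrho\le\rho$,
we have $\|\boldsymbol\delta\|^2/2\le\ell_0$. H\"older's inequality with exponent
$q=\sqrt{\ell_1/\ell_0}>1$ yields
\[
 P(\beps'+\boldsymbol\delta\in\mathcal D)
 =E\big\{1_{\mathcal D}(\beps')e^{\boldsymbol\delta^T\beps'-\|\boldsymbol\delta\|^2/2}\big\}
 \le e^{-\ell_1(1-1/q)+(q-1)\ell_0}=e^{-(\sqrt{\ell_1}-\sqrt{\ell_0})^2}.
\]
As $\ell_1\le L'$, we have $\sqrt{\ell_1}-\sqrt{\ell_0}\ge\Delta/(8\sqrt{L'})$. Hence,
at every accepted $\bz$,
\[
 P\big(\sqrt\varrho\,\bz+\sqrt{1-\varrho}\,\beps'\in\mathcal R\big)
 \le e^{-\Delta^2/(64L')} .
\]

\emph{Step 5: conclusion.} Given $\bbeta$, the vector
$\sqrt\varrho\,\bZ+\sqrt{1-\varrho}\,\beps'$ has the law of $\bZ_\varrho$. By Step 4,
\[
 P_{\bbeta}(\bZ_\varrho\in\mathcal R)\le\Pow_{\rm boost}(\bbeta)+e^{-\Delta^2/(64L')}.
\]
Combining this with \eqref{eq:NP} and \eqref{eq:Q},
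\[
 E\{\Pow_\phi(\bbeta)-\Pow_{\rm boost}(\bbeta)\}_+
 \le8k^2/\Delta^2+e^{-\Delta/4}+e^{-\Delta^2/(64L')} .
\]
Let $x=\Delta^2/(64L')$, so that $x\le\Delta/4$. The last two terms add up to at most
$2e^{-x}\le1/x$, and $1/x\le k^2/\Delta^2$ by \eqref{eq:k}.
\end{proof}

\begin{lemma}\label{lem:quad}
If $\rho_*\sigma=k$, there is a test of level $\alpha'$ based on
$\sqrt{\rho_*}\,\btheta+\beps$ whose average type II error is at most
$(18+4\kappa)/k+4A^2/k^{3/2}$.
\end{lemma}

\begin{proof}
Let $r_i=\rho_*s_i$. Then $\sum_{i>k}r_i^2=k^2$, so $\lambda=r_k$ is positive. Let
$\bM$ act on $\bar\btheta^\perp$, with the eigenvectors of $\bGamma$ and the eigenvalues
\[
 m_i=\lambda^2/r_i\quad(i\le k),\qquad m_i=r_i\quad(i>k).
\]
Put $K=\sum_im_ir_i=k\lambda^2+k^2$. Since $m_i\le\min(\lambda,r_i)$ and
$m_ir_i\le\lambda^2$,
\begin{equation}\label{eq:M}
 \sum_im_i^2\le K,\qquad\sum_i(m_ir_i)^2\le\lambda^2K,\qquad
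 K\ge k^2,\qquad\frac{\lambda^2}{K}\le\frac1k,\qquad\frac\lambda K\le k^{-3/2}.
\end{equation}
Let $\bU$ be the projection of the observation onto $\bar\btheta^\perp$, and reject when
$W=\bU^T\bM\bU-\tr\bM\ge K/2$. By \eqref{eq:k} and \eqref{eq:M},
$2\sqrt{KL'}+2\lambda L'\le K/4+K/4$. The test therefore has level $\alpha'$ by (F3).

Under the alternative, $\bU=\sum_j\sqrt{\rho_*}\,\zeta_j\bP_0\bx_j+\bP_0\beps$, and
$EW=K$. Write $h_j=\bx_j^T\bP_0\bM\bP_0\bx_j$, which lies in $[0,\lambda]$. The variance
formula for a quadratic form in independent centered variables gives
\[
 \mathrm{Var}(W)=2\sum_im_i^2(1+r_i)^2+\rho_*^2\sum_j(E\zeta_j^4-3v_j^2)h_j^2 .
\]
The first term is at most $4K+4\lambda^2K$. For the second, note that
\[
 \rho_*^2\sum_jv_j^2h_j^2\le\rho_*^2\,\tr\{(\bM\bGamma)^2\}\le\lambda^2K,\qquad
 \rho_*^2\sum_jv_jh_j^2\le\lambda\rho_*\,\tr(\bM\bGamma)=\lambda K .
\]
By \eqref{eq:moment}, $\mathrm{Var}(W)\le4K+(4+\kappa)\lambda^2K+A^2\lambda K$.
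Chebyshev's inequality and \eqref{eq:M} now give
\[
 P(W<K/2)\le\frac{16}{k^2}+\frac{16+4\kappa}{k}+\frac{4A^2}{k^{3/2}} .
\]
The claim follows because $k\ge8$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:power} and Corollary~\ref{cor:adapt}}

We prove \eqref{eq:main} for the true effect $t\bbeta$ and a competitor with sample
size $\rho n/t$. Part (i) is the case $t=1$.

If $\rho_*=\rho$, the bound follows from Lemma~\ref{lem:compare}. Otherwise
$\rho_*\sigma=k$. The observation $\bZ_\varrho=\sqrt{\rho_*t}\,\btheta+\beps$ can be
turned into one with the law of $\sqrt{\rho_*}\,\btheta+\beps$, by forming
$t^{-1/2}\bZ_\varrho+(1-1/t)^{1/2}\beps'$. So Lemma~\ref{lem:compare} applies to the
test of Lemma~\ref{lem:quad}. It shows that $E\{1-\Pow_{\rm boost}(\bbeta)\}$ is at most
the right side of \eqref{eq:main}. This implies \eqref{eq:main} for every $\phi$.

For part (ii), $z_\alpha^2/(2L)\to1$, so $\Delta/L\to(1-2\rho)/(1-\rho)>0$. The stated
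$k$ is $o(L)$, and hence part (i) applies for small $\alpha$. Moreover $k\to\infty$ and
$A^2/k^{3/2}\le A/L^{3/4}\to0$. All three terms in \eqref{eq:main} therefore tend to
zero. When $A=0$, the first two are $O(L^{-2/3})$ and the third is zero.

For Corollary~\ref{cor:adapt}, apply the bound to the test built from $\Pi_m$, with
$\alpha/M$ in place of $\alpha$ and with $\alpha'=\alpha$. Since $\log M=o(L)$, the
limit of $\Delta/L$ is unchanged. This proves the claim for the effect
$t\bbeta^\circ$. Changing the effect to $\bbeta$ changes the power of either test by at
most the total variation distance between two normal laws with identity covariance.
That distance is at most
$\min\{1,\|\sqrt n\,\bSigma^{1/2}(\bbeta-t\bbeta^\circ)\|\}$. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

Suppose that $T_B\le z_\alpha$. Since $T_b$ is nondecreasing, every residual computed
so far is within $z_\alpha$ of $\bZ$. If the algorithm has stopped, its last residual
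satisfies \eqref{eq:complete}. Assume that it has not.

Let $e_b=F(\bu_b)/\|\bg_b\|$, the distance from $\bu_b$ to the half-space
$\{\bg_b^T\bu\le c_b\}$. The point $\bu_{b+1}$ lies in this half-space and in
$\mathcal K_{b-1}$, where $\mathcal K_0=\mathcal H$. As $\bu_b$ is the projection of
$\bZ$ onto the convex set $\mathcal K_{b-1}$,
\[
 T_b^2\ge T_{b-1}^2+\|\bu_{b+1}-\bu_b\|^2\ge T_{b-1}^2+e_b^2 .
\]
Summing over $b$, we find a round $b\le B$ with
\begin{equation}\label{eq:e}
 e_b^2\le z_\alpha^2/B\le2L/B .
\end{equation}

\emph{Cases (i) and (ii).} Suppose that $\nabla^2F\preceq H\bI$ everywhere and that
$B\ge2L\max(1,2H/k)$. Then $e_b\le1$ and $2He_b^2\le k$. The point
$\bu=\bu_b-2e_b\bg_b/\|\bg_b\|$ is within $z_\alpha+2$ of $\bZ$, and
\[
 F(\bu)\le F(\bu_b)-2e_b\|\bg_b\|+2He_b^2\le k .
\]
The run is thus complete, and it remains to bound $H$. We have
\[
 \nabla^2F(\bu)=(\bI-\bP)+\rho_*^2\sum_j\mathrm{Var}_{j,\bu}(\zeta_j)\,\by_j\by_j^T ,
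\]
where the variance is under the law of $\zeta_j$ tilted by the exponential in
\eqref{eq:F}. The two terms act on orthogonal subspaces.

In case (i), $\zeta_j$ has the density of a normal variable with some variance
$\tau_j^2$, restricted to the line or a half-line. Here
$\tau_j^2\le v_j/(1-2/\pi)\le3v_j$. The tilt is log-concave, so (F4) bounds the tilted
variance by $3v_j$. The second term then has norm at most
$3\rho_*^2\sigma\le3\rho k\le3k/2$. We may take $H=3k/2$, and $B\ge6L$ suffices.

In case (ii), the tilted variance is at most $A^2$, and $\sum_j\by_j\by_j^T$ has norm at
most $\lambda_{\max}(\mathbf R)$. We may take
$H=\max\{1,A^2\lambda_{\max}(\mathbf R)\}$, and the stated $B$ suffices.

\emph{Case (iii).} For $\by_j\neq0$, put $Y=\rho_*\zeta_j\|\by_j\|$ and
$z=\by_j^T\bu/\|\by_j\|$. The $j$-th term of $F$ is $f(z)=\log Ee^{Yz-Y^2/2}$. Its
gradient in $\bu$ has norm $|\nu|$, where $\nu$ is the tilted mean of $Y$. Jensen's
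inequality under the original law gives $f(z)\ge-v_j/2$. Under the tilted law,
$e^{-Yz+Y^2/2}$ has mean $e^{-f(z)}$, and Jensen's inequality gives
$f(z)\le\nu z-\nu^2/2$. Hence $(\nu-z)^2\le z^2+v_j$, and
$|\nu|\le2\|\bu\|+\sqrt{v_j}$.

Summing over $j$ and adding the gradient of the first term of $F$ gives
$\|\bg_b\|\le G$. By \eqref{eq:e}, $F(\bu_b)=e_b\|\bg_b\|\le G\sqrt{2L/B}\le k$. So
$\bu_b$ satisfies \eqref{eq:complete}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Choose $\eta\in(0,1)$ with $(1+\eta)^4<4\rho-1$. Let $\lambda\to\infty$, and set
\[
 \omega=e^{-\lambda},\qquad p=\lceil\lambda e^\lambda\rceil,\qquad
 \mu=2\sqrt{2\lambda},\qquad L=(1+\eta)^4\lambda^2 .
\]
Take $\bSigma=\bI$ and $\sqrt n\,\bbeta=\mu\mathbf J$, where the coordinates of
$\mathbf J$ are independent Bernoulli$(\omega)$ variables. Condition \eqref{eq:moment}
holds with $\kappa=0$ and $A^2=8\lambda=o(L^{3/2})$. The number of signals is
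$N=\|\mathbf J\|^2=\lambda\{1+o_P(1)\}$.

\emph{The competitor.} At sample size $\rho n$, each signal has size
$\mu_1=\sqrt{8\rho\lambda}$. Reject when the likelihood ratio
$\prod_j(1-\omega+\omega e^{\mu_1Z_j-\mu_1^2/2})$ exceeds $e^L$. By Markov's
inequality, this test has level $\alpha$. Under the alternative, the log likelihood
ratio is at least
\[
 p\log(1-\omega)+\sum_{j:J_j=1}\big(-\lambda+\mu_1^2/2+\mu_1\varepsilon_j\big)
 =(4\rho-1)\lambda^2\{1+o_P(1)\}.
\]
The average power therefore tends to one.

\emph{Statistics of the form \eqref{eq:class}.} Let $\mu_0=(1-\eta)\sqrt{2\lambda}$ and
$\bZ_0=\mu_0\mathbf J+\beps$. We first show that the law of $\bZ_0$ approaches the null
law in total variation. Put $q=1+\eta$ and $V=e^{\mu_0\varepsilon_1-\mu_0^2/2}$. For
$x\ge-1$, we have $(\sqrt{1+x}-1)^2\le\min(|x|,x^2)\le|x|^q$. Squared Hellinger distance
is subadditive over independent coordinates. For the two laws it is thus at most
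\[
 p\,\omega^qE|V-1|^q\le2p\,\omega^qEV^q
 =2p\omega\exp\big[-\eta\{1-q(1-\eta)^2\}\lambda\big].
\]
This tends to zero, because $p\omega\sim\lambda$ and $q(1-\eta)^2<1$. The tail bound in
\eqref{eq:class} then gives $P\{T(\bZ_0)>\sqrt\lambda\}\to0$.

The statistic $T$ is a supremum of affine functions of $\bZ$ with gradients of unit
length, so it is $1$-Lipschitz. Since $\bZ=\bZ_0+(\mu-\mu_0)\mathbf J$, with
probability tending to one,
\[
 T(\bZ)\le\sqrt\lambda+(\mu-\mu_0)\sqrt N=\sqrt2\,(1+\eta)\lambda\{1+o_P(1)\}.
\]
But $z_\alpha=\sqrt2\,(1+\eta)^2\lambda\{1+o(1)\}$. Hence $P(T>z_\alpha)\to0$, uniformly
over the class \eqref{eq:class}. \qed

\end{document}
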